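# Allocating Bandwidth On-Line: A Competitive Ratio of 7/2 + ε on Sufficiently Many Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Bursty connections arrive one at a time, and each must be assigned at once to one of $m$ identical links. Their rates are independent non-negative random variables with finite means. The algorithm sees distributions but never realizations, and it seeks to minimize the expected maximum load. Kleinberg, Rabani and Tardos gave an on-line algorithm for this problem whose competitive ratio is a large constant.

For every $\varepsilon>0$ and all sufficiently large $m$, we give a deterministic $(7/2+\varepsilon)$-competitive algorithm. We also give a simple rule that is $7$-competitive for every $m$, and $(4+o(1))$-competitive as $m\to\infty$. Both results hold for arbitrary distributions.

In the other direction, every deterministic algorithm has ratio at least $2-o(1)$. A deterministic rule that picks the link before looking at the arriving connection has ratio above $3.69$ for large $m$. Our main algorithm passes this barrier by collecting connections with rare high peaks into bundles.

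## 1 Introduction

**Motivation and previous work.** A link can carry many bursty connections because their peaks seldom coincide. Kleinberg, Rabani and Tardos [14] studied this effect through approximation algorithms. Their main theorem is a constant-factor guarantee for the expected maximum load on identical links, with arbitrary independent rates. Their algorithm works on-line, as the application requires. It balances the *effective bandwidths* of Hui [10], and it doubles an estimate of the optimum whenever a link fills up. The constant was not optimized, and following the proof gives a value well above one hundred.

Later work has mostly treated the off-line problem. Goel and Indyk [7] and De, Khanna, Li and Nikpey [5] obtained better guarantees for special distributions. Gupta, Kumar, Nagarajan and Shen [9] obtained a constant factor for unrelated machines. Molinaro [16] and Ibrahimpur and Swamy [11] considered other norms of the load vector, and Alemán Espinosa et al. [3] allowed several machines to be reserved for one job. Eberle et al. [6] gave on-line algorithms for more general models; these are compared with an adaptive optimum, and their ratios grow with $m$. We know of no improvement to the on-line guarantee of [14].

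Much more is known when rates are deterministic. Graham's rule [8], which picks the least loaded link, is $2$-competitive. Bartal, Fiat, Karloff and Vohra [4] obtained a constant below $2$, and Albers [1] reached $1.923$. We ask how close to such constants one can come when the rates are random.

**The problem studied in this paper.** We call connections *items* and links *bins*. The items $X_1,\dots,X_n$ are independent non-negative random variables with finite means. We discard items that are identically zero. If an assignment $\phi$ puts the set $B_i$ in bin $i$, its *load* is
$$\mathcal L(\phi)=\mathrm E\Big[\max_{1\le i\le m}\sum_{j\in B_i}X_j\Big].$$
Let $\mathrm{OPT}$ be the minimum load. An on-line algorithm learns the distribution of $X_j$ when the item arrives, and must then assign it irrevocably. It knows neither $n$ nor $\mathrm{OPT}$. It is *$c$-competitive* if its load is at most $c\cdot\mathrm{OPT}$ on every sequence.

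A *list rule* is a deterministic on-line algorithm that names the next bin before looking at the next item. Graham's rule is an example.

### 1.1 Our Results

**Algorithms.** Our main result is a deterministic algorithm with competitive ratio $7/2+\varepsilon$, for every $\varepsilon>0$ and every $m\ge m_0(\varepsilon)$ (Theorem 3.7). The threshold in our proof is large, namely $m_0=\exp(O(\varepsilon^{-2}))$. We therefore also give a list rule whose ratio is at most $7$ for every $m$, and is $4+O(\log\log m/\log m)$ (Theorem 4.2). For explicitly listed finite distributions, both algorithms use polynomially many arithmetic operations, exponentials and logarithms.

**Lower bounds.** No deterministic algorithm has ratio below $2-o(1)$ (Theorem 2.1). In view of [1], random items are strictly harder than deterministic ones when $m$ is large. No list rule has ratio below $3.691\ldots-o(1)$ (Theorem 2.2), so our main algorithm eventually beats every list rule. We do not determine the optimal ratio: for large $m$ the gap between $2$ and $7/2$ remains open.

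**Techniques.** From [14] we take the use of effective bandwidth, the separate treatment of exceptionally large values, and an estimate $T$ that rises upon failure. When $T$ rises, we weigh the contents of all bins afresh. This avoids adding up the loads of successive iterations.

The ratio $4$ has three parts. The lightest bin has effective bandwidth about $T$ at most, the item placed on it adds $T$, and random fluctuation adds $2T$. The last term is $2T$ because a sum of values bounded by $T$ can be as large as $2T$ when it first passes $T$.

To reduce this term to $3T/2$, we single out items whose effective bandwidth is affected by rare values close to $T$. We collect them into bundles, and each bundle pays one surcharge for its extra fluctuation. The key fact is Lemma 3.3. Roughly, it says that a set that seldom overflows, and that contains a noticeable volume of such items, is only half full. The empty half pays for the surcharges. This must remain true as $T$ rises, so we bundle items according to the value of $T$ at which their peaks stop mattering.

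### 1.2 Connections with Robust Scheduling

With $m$ bins, an event of probability $m^{-a}$ in each bin is likely to occur somewhere if $a<1$. Informally, chance acts as an adversary who has budget $1$ and pays $a$ for such an event. This resembles scheduling with budgeted uncertainty, where an adversary lengthens a bounded number of jobs. In that model Albers and Janke [2] showed that the greedy on-line algorithm has ratio exactly $3-2/m$, gave a better algorithm, and proved a lower bound of $2$. The input in Theorem 2.1 adapts their lower bound to random items. Our upper bounds do not use the analogy.

## 2 Preliminary Results and Examples

As in [14], a *Bernoulli trial of type $(q,s)$* equals $s$ with probability $q$, in which case it is *on*, and equals $0$ otherwise. Deterministic items are the case $q=1$. Such items suffice for both lower bounds.

**Theorem 2.1** *Every deterministic on-line algorithm has competitive ratio at least $2-o(1)$ as $m\to\infty$.*

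**Proof.** Let $u=\lfloor m/30\rfloor$. The input has up to three stages.

First present $m$ trials of type $(m^{-2/5},1)$, so that $\mathrm{OPT}\le1$. Call a bin *marked* if it receives one. If at least $u$ bins are unmarked, there are at least $u/2$ disjoint pairs of trials that share a bin. Some pair is on with probability $1-o(1)$, and we stop. So assume that fewer than $u$ bins are unmarked. Off-line, the trials can be spread over $u$ bins with $O(1)$ in each. The probability that one of these bins has three trials on is $O(m\cdot m^{-6/5})=o(1)$.

Next present $2(m-u)$ deterministic unit items, so that $\mathrm{OPT}\le2+o(1)$. If some bin receives at least four of them, or $u$ marked bins receive three, the load is at least $4-o(1)$ and we stop. Otherwise fewer than $2u$ bins receive three. By counting, fewer than $4u$ bins receive at most one. Thus all but $5u$ bins are marked and hold at least two unit items.

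Finally present $6u$ deterministic items of size $3$. Since $u+6u+\lceil 2m/3\rceil\le m$ for large $m$, we have $\mathrm{OPT}\le 3+o(1)$. Either two of the new items share a bin, or at least $u$ of them lie in distinct marked bins with at least two unit items. In both cases the load is at least $6-o(1)$. ∎

The second example uses the sequence $k_1=1$, $k_{i+1}=k_i(k_i+1)$, which is familiar from on-line bin packing [15]. It satisfies $\sum_i1/k_i=1.691\ldots$ and $\sum_{i\le d}1/(k_i+1)=1-1/k_{d+1}$.

**Theorem 2.2** *If $c<2+\sum_i1/k_i=3.691\ldots$ and $m$ is sufficiently large, then no list rule is $c$-competitive.*

**Proof.** Fix $d$ so that $c'=2+\sum_{i\le d}1/k_i$ exceeds $c$. Choose numbers $a_i>1/(k_i+1)$ with $a=\sum_{i\le d}a_i<1$. Let $N>d+1$ be a large constant integer, and let $u=\lfloor m/N\rfloor$.

Whenever the rule names a bin, we present the next item in that bin's copy of the following list:

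- one trial of type $(m^{-a_i},1/k_i)$ for each $i\le d$;
- then $N$ deterministic items of size $1/N$;
- then deterministic unit items.

We stop after $u$ unit items in total. A bin with three unit items has load at least $4>c'$. If there is no such bin, at least $u/2$ bins hold a unit item. Each of them independently has all its trials on with probability $m^{-a}$. So the load is at least $c'-o(1)$ in either case.

Off-line, use $u$ bins for the unit items and $u$ further bins for each kind of trial, with $O(1)$ trials per bin. A bin of the $i$th kind exceeds $1$ only if $k_i+1$ of its trials are on. This happens somewhere with probability $O(m^{1-a_i(k_i+1)})=o(1)$. Spread the items of size $1/N$ evenly over the remaining bins. Then
$$\mathrm{OPT}\le \frac{N}{N-d-1}+\frac1N+o(1),$$
and the ratio exceeds $c$ when $N$ and then $m$ are large. ∎

**The effective bandwidth.** For a bounded random variable $X\ge0$ and $\theta>0$, let
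$$\beta_\theta(X)=\theta^{-1}\ln \mathrm E[e^{\theta X}].$$
This is the standard effective bandwidth [10, 14] for overflow probability $e^{-\theta}$. It lies between $0$ and $\sup X$. It is non-decreasing in $X$ and, by Jensen's inequality, in $\theta$. Markov's inequality applied to $e^{\theta\sum_j Y_j}$ gives the following bound.

**Proposition 2.3 (Hui)** *If the $Y_j$ are independent and $\sum_j\beta_\theta(Y_j)\le b$, then $\Pr[\sum_jY_j\ge b+x]\le e^{-\theta x}$.*

**Exceptional values.** Fix an optimal assignment of the whole input. Let $M$ be its random maximum bin total, so that $\mathrm{OPT}=\mathrm E[M]$ and $M\ge X_j$ for all $j$. For a parameter $H>0$, put
$$T^*=\min\{t\ge0:\Pr[M\le t]\ge e^{-H}\},\qquad \kappa=\frac1{1-e^{-H}}.$$

**Lemma 2.4** *We have $\mathrm E[\max(M,T^*)]\le\kappa\,\mathrm{OPT}$. For every $T\ge T^*$,*
$$\sum_j\Pr[X_j>T]\le H,\qquad \sum_j\mathrm E[(X_j-T)^+]\le\kappa H\,\mathrm E[(M-T)^+].$$

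**Proof.** Since $\Pr[M\ge T^*]\ge1/\kappa$, we have $\mathrm{OPT}\ge T^*/\kappa+\mathrm E[(M-T^*)^+]$. This gives the first claim. For $t\ge T^*$, independence gives
$$\sum_j\Pr[X_j>t]\le-\ln\Pr[\max_jX_j\le t]\le-\ln\Pr[M\le t]\le H.$$
By convexity, $-\ln(1-x)\le\kappa Hx$ on $[0,1/\kappa]$. So the sum on the left is also at most $\kappa H\Pr[M>t]$. Integrating over $t\ge T$ gives the last claim. ∎

The next lemma lets us truncate items without paying separately for the parts cut off.

**Lemma 2.5** *Let $\phi$ be an assignment, let $T\ge T^*$ be positive, and put $S_i=\sum_{j\in B_i}\min(X_j/T,1)$. Suppose that, for each item, the probability that at least three earlier items in its bin exceed $T$ is at most $\delta$. If $\mathrm E[\max_iS_i]\le c$ and $3+\delta\kappa H\le c$, then $\mathcal L(\phi)\le c\,\mathrm E[\max(M,T)]$.*

**Proof.** The total of bin $i$ is $TS_i+\sum_{j\in B_i}(X_j-T)^+$. In any bin, the first three items exceeding $T$ contribute at most $3(M-T)^+$ to the last sum. Any other contributing item is preceded by three items exceeding $T$, an event independent of its own value. By Lemma 2.4, the expected contribution of these other items, summed over all bins, is at most $\delta\kappa H\,\mathrm E[(M-T)^+]$. Hence $\mathcal L(\phi)\le cT+c\,\mathrm E[(M-T)^+]$. ∎

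## 3 Load Balancing with Many Bins

Fix $0<\varepsilon\le1/20$. Throughout this section $m$ is sufficiently large in terms of $\varepsilon$. Asymptotic notation refers to $m\to\infty$ with $\varepsilon$ fixed, uniformly over all inputs. Put
$$H=\ln(1/\varepsilon),\qquad L=(1-4\varepsilon)\ln m,\qquad r=m^{-1/2+\varepsilon},\qquad h=m^{-1+\varepsilon}.$$
These choices give
$$re^{L/2}=m^{-\varepsilon},\qquad he^{L}=m^{-3\varepsilon},\qquad r^2/4>h.\tag{1}$$

Let $K=\lceil1/\varepsilon\rceil$ and $\gamma=(4/3)^{1/K}\le1+\varepsilon$. A *scale* is an integer power of $\gamma$. For a scale $t$, define
$$\theta_t=\frac{2L}{3t},\qquad w_t(X)=\beta_{\theta_t}(X).$$
Thus $w_t(X)$ is non-increasing in $t$.

### 3.1 The Algorithm

The algorithm runs in iterations, each of which has a scale $T$ as its *estimate*. The first estimate is the largest scale not exceeding $\varepsilon\,\mathrm E[X_1]$.

Suppose that item $j$ is placed while the estimate is $T_j$. Put
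$$Y_j=\min(X_j,T_j),\qquad \bar Y_j=\min(X_j,2T_j/3).$$
The item *peaks* when $X_j>2T_j/3$. It is *quiet* if it peaks with probability at most $r$. We measure the effect of its peaks at scale $t$ by
$$J_j(t)=\frac{\mathrm E[e^{\theta_tY_j}]}{\mathrm E[e^{\theta_t\bar Y_j}]}-1=\frac{\mathrm E[e^{\theta_t(Y_j-\bar Y_j)}-1]}{\mathrm E[e^{-\theta_t(2T_j/3-\bar Y_j)}]}.$$
The second expression shows that $J_j(t)$ is non-increasing in $t$. The first shows that
$$J_j(t)\,\mathrm E[e^{\theta_t\bar Y_j}]\le\mathrm E[e^{\theta_tY_j};\ j\text{ peaks}],\tag{2}$$
where $\mathrm E[Z;A]$ means $\mathrm E[Z\mathbf 1_A]$.

Each item has an *expiry* $\tau_j$. If the item is not quiet, then $\tau_j=T_j$. If it is quiet, then $\tau_j$ is the smallest scale $t\in[T_j,4T_j/3)$ with
$$J_j(t)\le w_t(Y_j)/T_j,\tag{3}$$
and $\tau_j=4T_j/3$ if there is no such scale. The *volume* of the item is $v_j=w_{\tau_j}(Y_j)$.

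Items are placed in *packages*, and each package lies in a single bin. An item with $\tau_j=T_j$ is a package by itself. The other items form packages called *bundles*. All items of a bundle come from the same iteration and have the same expiry.

Suppose that the current estimate is $T$. The *weight* of a package $P$ with expiry $\tau$ is
$$\tfrac32(\sigma-T)+\sum_{j\in P}w_\sigma(\min(X_j,T)),\qquad\text{where }\sigma=\max(\tau,T).\tag{4}$$
We call the first term the *surcharge*. The weight of a bin is the total weight of its packages, including those from earlier iterations.

An iteration with estimate $T$ treats item $j$ as follows.

1. If $\sum_{l\le j}\Pr[X_l>T]>H$, the iteration **fails**. Otherwise compute $\tau_j$ with $T_j=T$.
2. If there is an open bundle with expiry $\tau_j$, add the item to it.
3. Otherwise find a bin that has no open bundle and has weight at most $(1+2\varepsilon)T$. If there is none, the iteration **fails**. Place the item in this bin, by itself if $\tau_j=T$, and as the first item of a new open bundle if $\tau_j>T$.
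4. If the item lies in a bundle whose total volume now exceeds $T/2$, close the bundle and call it *full*.

Upon failure, close all open bundles, replace $T$ by $\gamma T$, and treat item $j$ again. There are $K$ possible expiries for the bundles of an iteration, so at most $K$ bundles are open at any time.

**Lemma 3.1** *If a bin receives an item in an iteration with estimate $T$, its weight throughout that iteration is at most $(2+3\varepsilon)T$. In particular, the items placed in the iteration have total volume at most $3mT$.*

**Proof.** A bin receives no new package while it has an open bundle. So it suffices to show that each package formed in the iteration has weight at most $(1+\varepsilon)T$. An item placed by itself has weight at most $T$.

Consider an item $j$ in a bundle with expiry $\tau$. We claim that
$$v_j\le T-\tfrac34\tau+\varepsilon T.\tag{5}$$
Since $\tau\le4T/3$, we may assume $v_j>\varepsilon T$. Test (3) fails at $t=\tau/\gamma$, so $J_j(t)>w_t(Y_j)/T\ge v_j/T>\varepsilon$. The item is quiet, and so (2) and (1) give
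$$\mathrm E[e^{\theta_tY_j}]=(1+J_j(t))\,\mathrm E[e^{\theta_t\bar Y_j}]\le(1+1/\varepsilon)\,re^{\theta_tT}\le e^{\theta_tT-L/2}.$$
Hence $v_j\le w_t(Y_j)\le T-\frac34t$. Since $\tau-t\le\frac43\varepsilon T$, this proves (5).

Before its latest item, the bundle had volume at most $T/2$. Its weight is therefore at most
$$\tfrac32(\tau-T)+\tfrac12T+\big(T-\tfrac34\tau+\varepsilon T\big)=\tfrac34\tau+\varepsilon T\le(1+\varepsilon)T.$$
The second statement follows because each item placed in the iteration contributes its volume to the weight of its bin. ∎

### 3.2 Lower Bounding the Optimal Solution

We show that an iteration can fail only if $T<T^*$. Fix any moment in an iteration with estimate $T\ge T^*$, and consider the items placed so far. All of them satisfy $Y_j\le T_j\le T$. Call a set $G$ of these items *safe* if $\Pr[\sum_{j\in G}Y_j>T]\le h$.

**Lemma 3.2** *The items can be partitioned into at most $m+2H/h=(1+o(1))m$ safe sets.*

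**Proof.** Scan the items in each bin of the optimal assignment. Cut off the items scanned since the previous cut as soon as they form an unsafe set. Each such set splits into two safe sets, namely its last item and the rest. What remains of each bin is also safe.

Suppose there are $k$ cuts in total. The sets cut off are disjoint, so they exceed $T$ independently, and if any of them does then $M>T$. Hence $e^{-H}\le\Pr[M\le T]\le(1-h)^k$, which gives $k\le H/h$. ∎

Call item $j$ *recent* if $T_j>3T/4$. The recent items come from at most $K$ iterations. Call item $j$ *active* if $\tau_j>T$. An active item is necessarily recent and quiet. Define
$$U_j=\begin{cases}\bar Y_j&\text{if $j$ is recent and quiet,}\\ Y_j&\text{otherwise.}\end{cases}$$
The following lemma is the heart of the analysis.

**Lemma 3.3** *Let $G$ be a safe set, and let $A$ be the set of its active items.*

*(i) $\sum_{j\in A}\Pr[j\text{ peaks}]\le4r$.*

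*(ii) $\sum_{j\in G}w_T(U_j)\le(1+2/L)\,T$.*

*(iii) If $\sum_{j\in A}v_j>\varepsilon T$, then $\sum_{j\in G}w_T(U_j)\le T/2$.*

**Proof.** Let $q_j=\Pr[Y_j>T/2]$. In a subset with $\sum q_j\ge r$, some item exceeds $T/2$ with probability at least $1-e^{-r}\ge r/2$. Since $r^2/4>h$, the set $G$ cannot contain two disjoint subsets of this kind.

Consequently at most one item of $G$ has $q_j>r$; we call it *dominant*. The other items have $\sum q_j\le3r$. Otherwise a minimal subset of them with sum at least $r$ would have sum at most $2r$, and the rest would form a second such subset.

An active item that peaks has $Y_j>2T_j/3>T/2$. So the non-dominant active items contribute at most $3r$ to the sum in (i). A dominant active item is quiet and contributes at most $r$. This proves (i).

Next we note that every non-dominant item has $U_j\le3T/4$. This is clear if the item is not recent, or if it is recent and quiet. An item that is recent and not quiet has $q_j>r$, and so it is dominant.

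Put $\theta=\theta_T$, so that $\theta T=2L/3$. Let $U=\sum_{j\in G}U_j$ and $\Phi=\mathrm E[e^{\theta U}]$. The sum in (ii) and (iii) equals $\theta^{-1}\ln\Phi$. We use the standard exponential change of measure: let $Q$ have density $e^{\theta U}/\Phi$. Under $Q$ the items remain independent, and the law of item $j$ has density $e^{\theta U_j}/\mathrm E[e^{\theta U_j}]\le e^{\theta U_j}$. We claim that
$$Q[U\le T]\ge\tfrac12.\tag{6}$$

Order $G$ with the dominant item first, if there is one. The first item alone cannot exceed $T$. So if $U>T$, then either some non-dominant item has $U_j>T/2$, or the first partial sum above $T$ is at most $3T/2$.

The first event has $Q$-probability at most $3re^{3\theta T/4}=3re^{L/2}$. For the second, let $\mathcal E_k$ be the event that the $k$th partial sum is the first above $T$ and is at most $3T/2$. This event depends only on the first $k$ items, so $Q[\mathcal E_k]\le e^{3\theta T/2}\Pr[\mathcal E_k]=e^L\Pr[\mathcal E_k]$. The events $\mathcal E_k$ are disjoint and $G$ is safe, so $\sum_kQ[\mathcal E_k]\le he^L$. Both bounds are $o(1)$ by (1), which proves (6).

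Now (6) gives $\Phi/2\le\mathrm E[e^{\theta U};U\le T]\le e^{\theta T}$. Taking logarithms proves (ii).

We turn to (iii). For $j\in A$, the scale $T$ lies in $[T_j,\tau_j)$, so test (3) fails at $T$. Thus $J_j(T)>w_T(Y_j)/T_j\ge v_j/T$, and therefore $\sum_{j\in A}J_j(T)>\varepsilon$.

Let $V_j=U-U_j$. By (6) we have $Q[V_j\le T]\ge1/2$, that is,
$$\mathrm E[e^{\theta V_j};V_j\le T]\ge\frac{\Phi}{2\,\mathrm E[e^{\theta U_j}]}.$$
For $j\in A$ we have $U_j=\bar Y_j$, and $V_j$ is independent of $X_j$. Multiplying the last inequality by (2) and summing over $A$ gives
$$\frac{\varepsilon\Phi}2\le\sum_{j\in A}\mathrm E\big[e^{\theta(Y_j+V_j)};\ j\text{ peaks},\ V_j\le T\big].\tag{7}$$

Let $S=\sum_{j\in G}Y_j$, and let $N$ count the items of $A$ that peak. On the events in (7), $Y_j+V_j$ is at most $\min(S,2T)$. So the right side of (7) is at most
$$e^{\theta T}\,\mathrm E[N]+e^{2\theta T}\,\mathrm E[N;S>T].$$
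By (i) and independence, $\mathrm E[N]\le4r$ and $\mathrm E[N(N-1)]\le16r^2$. Since $N\le1+N(N-1)$, we get $\mathrm E[N;S>T]\le h+16r^2$. Using (1),
$$\frac{\varepsilon\Phi}2\le4re^{2L/3}+(h+16r^2)e^{4L/3}=o(e^{L/3}).$$
Hence $\Phi\le e^{L/3}$, and $\theta^{-1}\ln\Phi\le T/2$. ∎

**Lemma 3.4** *The total weight of the bins is at most $(1+\varepsilon+o(1))\,mT$.*

**Proof.** Fix a partition as in Lemma 3.2. Put
$$\sigma_j=\max(\tau_j,T),\qquad a_j=w_{\sigma_j}(Y_j),\qquad d_j=(a_j-w_T(U_j))^+.$$
Note that $a_j=v_j$ when $j$ is active. We establish three bounds.

(A) $\sum_jw_{\sigma_j}(\min(X_j,T))\le\sum_ja_j+o(mT)$.

(B) The surcharges total at most $\sum_{j\text{ active}}v_j+K^2T$.

(C) $\sum_jd_j=o(mT)$.

For (A), let $D_j=\min(X_j,T)-Y_j\ge 0$ and $\theta=\theta_{\sigma_j}$. Then $e^{\theta T}\le m^{2/3}$, and so $e^{\theta\min(X_j,T)}\le e^{\theta Y_j}+\theta m^{2/3}D_j$. Since $\mathrm E[e^{\theta Y_j}]\ge1$, it follows that
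$$w_{\sigma_j}(\min(X_j,T))\le a_j+m^{2/3}\,\mathrm E[D_j].$$
Moreover,
$$\sum_j\mathrm E[D_j]=\int_0^T\sum_{j:\,T_j\le t}\Pr[X_j>t]\,dt\le HT.$$
Indeed, the items with $T_j\le t$ form a prefix of the input, and the last of them passed step 1 with an estimate at most $t$. This proves (A).

For (B), only bundles of active items have a positive surcharge. If such a bundle was formed under the estimate $T'\le T$, its surcharge is at most $\frac32(\frac43T'-T')=T'/2$. This is less than its volume if the bundle is full. Each of the at most $K$ relevant iterations has at most $K$ bundles that are not full. This proves (B).

For (C), we have $d_j=0$ unless $j$ is recent and quiet. For such an item, $\sigma_j\le4T_j/3$, and
$$d_j\le w_{\sigma_j}(Y_j)-w_{\sigma_j}(\bar Y_j)=\frac{\ln(1+J_j(\sigma_j))}{\theta_{\sigma_j}}\le\frac{2T_j}L\,J_j(\tau_j).$$
If $\tau_j<4T_j/3$, then (3) holds at $\tau_j$, and so $d_j\le2v_j/L$. By Lemma 3.1, these items contribute at most $6KmT/L$ in total. If $\tau_j=4T_j/3$, then $j$ is active, and (2) gives $J_j(\tau_j)\le e^{L/2}\Pr[j\text{ peaks}]$. By Lemma 3.3(i) and (1), these items contribute $o(T)$ in each safe set. This proves (C).

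By (A) and (B), the total weight is at most $o(mT)$ plus the sum, over the safe sets $G$ of the partition, of
$$C(G)=\sum_{j\in G}a_j+\sum_{j\in G,\ j\text{ active}}v_j.$$
If the second sum is at most $\varepsilon T$, then Lemma 3.3(ii) gives
$$C(G)\le(1+\varepsilon+2/L)T+\sum_{j\in G}d_j.$$
Otherwise Lemma 3.3(iii) gives
$$C(G)\le2\sum_{j\in G}a_j\le T+2\sum_{j\in G}d_j.$$
There are at most $(1+o(1))m$ safe sets, so the lemma follows from (C). ∎

**Theorem 3.5** *An iteration with estimate $T\ge T^*$ does not fail.*

**Proof.** Step 1 succeeds by Lemma 2.4. At least $m-K$ bins have no open bundle. By Lemma 3.4, one of them has weight at most $(1+\varepsilon+o(1))T\le(1+2\varepsilon)T$. So step 3 also succeeds. ∎

### 3.3 Upper Bounding the Solution Obtained

Let $\hat T$ be the smallest scale that is at least $\max(T^*,\varepsilon\,\mathrm{OPT})$. The first estimate is at most $\hat T$. By Theorem 3.5, so is every later one. Let $B_1,\dots,B_m$ be the final contents of the bins, and put $S_i=\sum_{j\in B_i}\min(X_j/\hat T,1)$.

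**Lemma 3.6** *We have $\mathrm E[\max_iS_i]\le\frac72+14\varepsilon$, and $\Pr[S_i\ge3]\le e^{-L/4}$ for every $i$.*

**Proof.** Fix a non-empty bin $i$, and let $T\le\hat T$ be the estimate when it received its last item. Let $\sigma$ be the maximum of $T$ and the expiries of its packages. Then $\sigma\le4T/3$, so $\theta_\sigma T\ge L/2$. Since $w_t$ is non-increasing in $t$, Lemma 3.1 and (4) give
$$\tfrac32(\sigma-T)+\sum_{j\in B_i}w_\sigma(\min(X_j,T))\le(2+3\varepsilon)T.$$
Also $TS_i\le\sum_{j\in B_i}\min(X_j,T)$. So Proposition 2.3 gives
$$\Pr[S_i\ge3]\le e^{-\theta_\sigma(1-3\varepsilon)T}\le e^{-L/4}$$
and, for $y\ge0$,
$$\Pr[S_i\ge\tfrac72+3\varepsilon+y]\le e^{-\theta_\sigma(3\sigma/2+yT)}\le e^{-L-yL/2}.$$

We have $me^{-L}=m^{4\varepsilon}\le e^{5\varepsilon L}$. A union bound with $y=10\varepsilon+z$ therefore yields
$$\Pr[\max_iS_i\ge\tfrac72+13\varepsilon+z]\le e^{-zL/2}\qquad(z\ge0).$$
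Integrating, $\mathrm E[\max_iS_i]\le\frac72+13\varepsilon+2/L\le\frac72+14\varepsilon$. ∎

Our main result now follows.

**Theorem 3.7** *For every $\varepsilon>0$ there is an $m_0$ such that, for all $m\ge m_0$, there is a deterministic $(7/2+\varepsilon)$-competitive on-line algorithm for independent non-negative items with finite means on $m$ identical bins.*

**Proof.** If three items of bin $i$ exceed $\hat T$, then $S_i\ge3$. So for large $m$, Lemma 2.5 applies at $\hat T$ with $c=\frac72+14\varepsilon$ and $\delta=e^{-L/4}$. By the definition of $\hat T$,
$$\max(M,\hat T)\le\gamma\big(\max(M,T^*)+\varepsilon\,\mathrm{OPT}\big).$$
By Lemma 2.4, the load of the algorithm is at most
$$\Big(\frac72+14\varepsilon\Big)(1+\varepsilon)\Big(\frac1{1-\varepsilon}+\varepsilon\Big)\mathrm{OPT}.$$
Dividing $\varepsilon$ by a suitable absolute constant gives the theorem. ∎

The strongest demand on $m$ in this section is that $K/L$ be small compared with $\varepsilon$. So one can take $m_0=\exp(O(\varepsilon^{-2}))$.

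## 4 Load Balancing with Any Number of Bins

Every assignment has load at most $\sum_j\mathrm E[X_j]\le m\cdot\mathrm{OPT}$. So ratio $7$ is automatic for $m\le7$, and we assume $m\ge8$. In this section put
$$\theta=\tfrac12\ln m,\qquad H=\max(2,\ln\ln m),\qquad W=1+H/\theta.$$
Define $T^*$ and $\kappa$ with this value of $H$.

**The algorithm.** The *level* of a bin with contents $B$ is
$$\inf\Big\{T>0:\ \sum_{j\in B}\beta_\theta(\min(X_j/T,1))\le W\Big\}.$$
The sum is non-increasing in $T$ and tends to $0$, so the level is finite. The algorithm assigns each item to a bin of smallest level. This is a list rule.

**Lower bounding the optimal solution.** The next lemma replaces the lower bound on effective bandwidth in [14]. Its proof counts how often a running sum passes a threshold, as in the Hoffmann-Jørgensen inequality. Poisson bounds for such counts are due to Klass and Nowicki [12, 13]. We prove the form we need.

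**Lemma 4.1** *Let $Y_1,\dots,Y_n$ be independent with values in $[0,1]$, and suppose that $\Pr[\sum_jY_j\le1]=e^{-\eta}>0$. Then for every $\theta>0$,*
$$\sum_j\beta_\theta(Y_j)\le1+\eta\,(e^{2\theta}-1)/\theta.$$

**Proof.** Scan $Y_{a+1},\dots,Y_n$ in order, and complete a block whenever the sum since the previous block exceeds $1$. Let $N_a$ be the number of completed blocks. A block has sum at most $2$, and the remainder has sum at most $1$. Hence $\sum_jY_j\le1+2N_0$.

Put $z=e^{2\theta}$ and $g_a=\Pr[Y_1+\dots+Y_a\le1]$. We prove by downward induction on $a$ that
$$\mathrm E[z^{N_a}]\le(g_a/g_n)^{z-1}.\tag{8}$$
The case $a=0$ gives $\mathrm E[e^{\theta\sum_jY_j}]\le e^{\theta+\eta(z-1)}$, which is the lemma.

Inequality (8) is trivial for $a=n$. For $a<n$, let $\nu$ be the index that completes the first block, with $\nu=\infty$ if there is none. Define $f(b)=z(g_b/g_n)^{z-1}$ for $a<b\le n$, and $f(\infty)=1$. The function $f$ is non-increasing. By independence and the induction hypothesis, $\mathrm E[z^{N_a}]\le\mathrm E[f(\nu)]$.

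The $Y_j$ are non-negative and independent, so $\Pr[\nu>b]\ge g_b/g_a$ for $a\le b\le n$. Replacing these tail probabilities by their lower bounds can only increase $\mathrm E[f(\nu)]$. Thus
$$\mathrm E[f(\nu)]\le\frac{g_n}{g_a}+\sum_{b=a+1}^n\frac{g_{b-1}-g_b}{g_a}f(b)\le\frac{g_n}{g_a}+\frac1{g_a}\int_{g_n}^{g_a}z\Big(\frac x{g_n}\Big)^{z-1}dx=\Big(\frac{g_a}{g_n}\Big)^{z-1}.$$
This proves (8). ∎

**Upper bounding the solution obtained.** As in Graham's analysis [8], we bound each bin just before its last item arrives.

**Theorem 4.2** *For $m\ge8$, the smallest-level rule has competitive ratio at most*
$$\frac{4+2H/\ln m}{1-e^{-H}}.$$
*This is less than $6.86$, and it is $4+O(\log\log m/\log m)$. In particular, for every $m$ there is a $7$-competitive list rule.*

**Proof.** Let $T>T^*$. Apply Lemma 4.1 to the variables $\min(X_j/T,1)$ in each bin of the optimal assignment. The bins are independent and $\Pr[M\le T]\ge e^{-H}$, so the corresponding values of $\eta$ sum to at most $H$. Since $e^{2\theta}=m$,
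$$\sum_j\beta_\theta(\min(X_j/T,1))\le m+Hm/\theta=mW.$$
So at every moment some bin has level at most $T$. This holds for all $T>T^*$, and hence the bin chosen always has level at most $T^*$.

Fix $T>T^*$. For an item $j$, let $R_j$ be the sum of $\min(X_l/T,1)$ over the earlier items $l$ in its bin. We have just shown that $\mathrm E[e^{\theta R_j}]\le e^{\theta W}$. Apply this to the last item of each bin. In the notation of Lemma 2.5, Jensen's inequality gives
$$\mathrm E[\max_iS_i]\le1+\theta^{-1}\ln(me^{\theta W})=W+3.$$
Markov's inequality gives $\Pr[R_j\ge3]\le e^{\theta(W-3)}=e^H/m$ for every $j$.

To apply Lemma 2.5 with $c=W+3$ and $\delta=e^H/m$, we need $\delta\kappa H\le W$. If $H=2$, then $\delta\kappa H<18/m$. This is at most $1$ for $m\ge18$, and at most $2.25<1+4/\ln18\le W$ for $8\le m\le18$. If $H>2$, then $m>1600$ and $\delta\kappa H\le2\ln m\ln\ln m/m<1$.

The load is therefore at most $(W+3)\,\mathrm E[\max(M,T)]$. Let $T$ decrease to $T^*$ and use Lemma 2.4. This gives the ratio $\kappa(W+3)$, as claimed. The numerical bound follows from $2H/\ln m\le4/\ln8$ and $H\ge2$. ∎

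It is enough to compute levels to within a factor $1+m^{-2}$ by bisection. The proof then applies to all $T>(1+m^{-2})T^*$. The bound grows by at most that factor and stays below $7$.
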